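\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}

\title{The Limits of $1$-Dimensional Preferences in Seat Arrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \textsc{seat arrangement} when agents are points on a line and like nearby agents best. An agent's utility comes from her best neighbour (B), the sum over her neighbours (S), or her worst neighbour (W). We settle three conjectures of Rodr\'iguez about this model. Under W-utility, the $n$-cycle has an envy-free arrangement for some choice of distinct positions if and only if $n\notin\{4,6\}$, although such arrangements were conjectured not to exist. Deciding existence is NP-complete on unions of cycles and, as conjectured, on unions of paths. Under S-utility, finding a maximin arrangement, conjectured to be easy, is NP-hard on unions of five-vertex paths, and five cannot be lowered unless $\mathrm{P}=\mathrm{NP}$. We also show that the known non-existence of envy-free arrangements on cycles under S-utility extends to triangle-free regular graphs of degree at least two when positions are generic, but fails at degree three when they are merely distinct. Finally, breadth-first search finds an exchange-stable arrangement under W-utility on every seat graph. In contrast, a bad choice of blocking pairs makes the swap process take exponentially many steps under B-utility and W-utility, even with equally spaced agents and maximum degree three.
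\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that we are planning a dinner for the members of a parliament. Each member has a place on the left-right axis and would like to sit beside people with similar views. The tables are already in the room, so all that we decide is who goes where. This is an instance of \textsc{seat arrangement} \cite{bodlaender}, in which agents who have valuations for each other are placed on the vertices of a \emph{seat graph}.

There are four standard goals. We may maximise the total utility (MWA) or the smallest utility (MUA). We may ask that nobody would gain by trading seats with somebody else (EFA), or only that no two agents would both gain by trading seats (STA). Originally an agent's utility was the sum of her valuations for her neighbours, which is called \emph{S-utility}. Rodr\'iguez \cite{rodriguez} added \emph{B-utility} and \emph{W-utility}, under which only the best or only the worst neighbour counts.

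The same paper studies \emph{$1$-dimensional} preferences, like those at our dinner, on seat graphs made of paths or of cycles. It proves that seating the agents consecutively is exchange-stable under S-utility and W-utility, and that MWA, MUA and EFA are NP-hard under B-utility. It also proves that, under S-utility and distinct positions, a cycle with at least four seats rules out envy-freeness. It closes with three conjectures about $1$-dimensional preferences.
\begin{itemize}
\item[(C1)] Under W-utility, EFA is NP-hard on unions of paths.
\item[(C2)] Under W-utility, a cycle component rules out envy-freeness.
\item[(C3)] Under S-utility and W-utility, MWA and MUA can be solved in polynomial time.
\end{itemize}
Triangles and coinciding agents are trivial exceptions to (C2), so we read it as a statement about cycles with at least four vertices and distinct positions. We read (C3) as a statement about unions of paths or of cycles, which are the cases left open in \cite[Table 1]{rodriguez}.

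\subsection{Our contribution}
We prove (C1), disprove (C2), and disprove (C3) unless $\mathrm{P}=\mathrm{NP}$. We also examine how far the results of \cite{rodriguez} on stability and envy-freeness extend.

For exchange stability, the restriction to paths and cycles turns out to be unnecessary under W-utility. Seating the agents in breadth-first order is stable on every graph (Theorem~\ref{thm:bfs}). The process of repeatedly swapping blocking pairs, which \cite{rodriguez} uses to prove existence, gains no such guarantee from the line. With agents at $1,\dots,n$ and maximum degree three, it can make $2^{\Omega(n)}$ swaps under B-utility or W-utility if the pairs are badly chosen (Theorem~\ref{thm:exp}). Under S-utility the same instances allow only $O(n^2)$ swaps.

For envy-freeness under W-utility, the smallest counterexample to (C2) seats the agents at positions $0,2,4,6,3$, in this order, around a table. The conjecture holds for a single cycle only when the cycle has four or six vertices (Theorem~\ref{thm:cycles}). EFA is NP-hard on unions of cycles and on unions of paths, even with strict preferences (Theorem~\ref{thm:efw}).

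Under S-utility we extend the impossibility result for cycles to $k$-regular components, $k\ge2$, in which no two vertices have the same closed neighbourhood, provided that no two sets of $k-1$ agents have the same sum of positions (Theorem~\ref{thm:regular}). Distinct positions suffice for $k=2$, but not for any odd $k\ge3$ (Proposition~\ref{prop:kdd}). On arbitrary connected graphs EFA is NP-hard (Theorem~\ref{thm:efs}).

For the two optimisation problems, our main result is that MUA under S-utility is NP-hard even if every component is a path with five vertices (Theorem~\ref{thm:p5}). It is solvable in polynomial time for paths with at most four vertices (Proposition~\ref{prop:p4}). The other cases of (C3) are hard because of a simpler packing argument, which uses components of unbounded size (Proposition~\ref{prop:opt}).

Table~\ref{tab:summary} collects the complexity results. Of the ten $1$-dimensional entries left open in \cite[Table 1]{rodriguez}, eight are settled here, and the other two follow from work on house allocation \cite{hosseini}.

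\begin{table}[ht]
\centering\small
\begin{tabular}{l|cc|cc|cc|c}
\hline
 & \multicolumn{2}{c|}{MWA} & \multicolumn{2}{c|}{MUA} & \multicolumn{2}{c|}{EFA} & STA\\
Graph & S & W & S & W & S & W & W\\ \hline
Paths & N \cite{hosseini} & N [P\ref{prop:opt}] & N [T\ref{thm:p5}] & N [P\ref{prop:opt}] & $\nexists$ \cite{rodriguez} & N [T\ref{thm:efw}] & P \cite{rodriguez}\\
Cycles & N \cite{hosseini} & N [P\ref{prop:opt}] & N [P\ref{prop:opt}] & N [P\ref{prop:opt}] & $\nexists$ \cite{rodriguez} & N [T\ref{thm:efw}] & P \cite{rodriguez}\\
Arbitrary & N & N & N & N & N [T\ref{thm:efs}] & N & P [T\ref{thm:bfs}]\\ \hline
\end{tabular}
\caption{Results for $1$-dimensional preferences. N means NP-hard and P means polynomial time. The symbol $\nexists$ means that there is no solution when positions are distinct and some component is a path with at least three vertices or a cycle with at least four. In brackets, T and P point to our theorems and propositions. Entries without a source follow from those above them.}
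\label{tab:summary}
\end{table}

\subsection{Related work}
\textsc{Seat arrangement} is due to Bodlaender et al.\ \cite{bodlaender}. Massand and Simon \cite{massand} showed that, under S-utility and symmetric preferences, swapping a blocking pair raises the total utility. Hardness on restricted seat graphs was studied by Ceylan et al.\ \cite{ceylan}, Berriaud et al.\ \cite{berriaud}, and Kawase and Miyazaki \cite{kawase}, with preferences that need not come from a line. Wilczynski \cite{wilczynski} studied restricted domains of ordinal preferences. Glitzner \cite{glitzner} considered a different, pairwise notion of stability when the planner designs the graph.

With $1$-dimensional preferences, MWA under S-utility asks for the smallest total edge length. This is the graphical house allocation problem with identical valuations of Hosseini et al.\ \cite{hosseini}, who proved it NP-hard on unions of paths and on unions of cycles. We borrow their idea of using distant clusters of points as bins for the components. A related packing reduction appears in \cite{rodriguez}. On arbitrary graphs with equally spaced agents, MWA under S-utility is \textsc{Minimum Linear Arrangement} and MUA under W-utility is essentially \textsc{Bandwidth}, both of which are NP-hard \cite{gj}.

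Breadth-first numbering is the basis of the Cuthill--McKee heuristic for \textsc{Bandwidth} \cite{cm}, and the way in which we fold a cycle onto the line is its usual layout of bandwidth two. Chains of gadgets in which each gadget doubles the number of moves of the previous one are a standard tool for lower bounds in local search; see, for example, \cite{monien}.

\subsection{Paper outline}
Notation is fixed in Section~\ref{sec:prel}. We treat STA in Section~\ref{sec:sta}, EFA in Section~\ref{sec:efa}, and MWA and MUA in Section~\ref{sec:opt}. Section~\ref{sec:conc} lists some open questions.

\section{Preliminaries}
\label{sec:prel}
An instance has $n$ agents, a seat graph $G$ with $n$ vertices, and a utility type. Each agent $p$ has a position $l_p\in\mathbb{R}$, given in the input. We write $d(p,q)=|l_p-l_q|$, let $D$ be the largest distance between two agents, and put $C=D+1$. As in \cite{rodriguez}, the valuation of $p$ for $q$ is $f_p(q)=C-d(p,q)>0$. \emph{All preferences in this paper are of this form.} Positions are \emph{unique} if they are pairwise distinct. Preferences are \emph{strict} if no agent is equally far from two other agents. A \emph{path graph} (\emph{cycle graph}) is a disjoint union of paths (cycles).

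An \emph{arrangement} is a bijection from agents to vertices. Two agents are \emph{neighbours} if their seats are adjacent. The B-, S- and W-utility of an agent are the maximum, the sum and the minimum of her valuations for her neighbours, and are $0$ at an isolated vertex. Correspondingly, her \emph{cost} is the minimum, the sum or the maximum of her distances to her neighbours. At a seat of degree $k\ge1$, her utility is $C$ minus her cost under B-utility and W-utility, and $kC$ minus her cost under S-utility.

Agent $p$ \emph{envies} $q$ if exchanging their seats strictly raises the utility of $p$. Two agents who envy each other form a \emph{blocking pair}. An arrangement is \emph{envy-free} if there is no envy, and \emph{exchange-stable} if there is no blocking pair. EFA and STA ask for such an arrangement, if one exists. MWA and MUA ask for an arrangement that maximises the sum and the minimum of the utilities, respectively.

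When a pair $p,q$ is under discussion, $A_p$ denotes the set of neighbours of $p$ other than $q$, and $A_q$ the set of neighbours of $q$ other than $p$. A swap gives $A_q$ to $p$ and $A_p$ to $q$, and does not change whether $p$ and $q$ are neighbours.

We reduce from the following strongly NP-complete problems.
\begin{itemize}
\item \textsc{$3$-Partition} \cite{gj}. Given integers $s_1,\dots,s_{3m}$ strictly between $T/4$ and $T/2$ with sum $mT$, can they be split into $m$ groups, necessarily triples, of sum $T$?
\item \textsc{Distinct $3$-Partition} \cite{hww}. Given $3m$ distinct positive integers, can they be split into $m$ triples of equal sum?
\item \textsc{Numerical $3$-Dimensional Matching} \cite{gj}. Given three lists of $m$ positive integers with total sum $mT$, can they be split into $m$ triples of sum $T$, each with one number from every list?
\end{itemize}

The next observation lets us build instances with integer positions and remove ties afterwards.

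\begin{observation}
\label{obs:strict}
Let the positions be distinct integers in $[0,L]$, and replace each position $l$ by $l+l^2/(8nL^2)$. Then preferences become strict, and all strict inequalities between distances are preserved. If $G$ has maximum degree at most two, the total and the minimum utility of any arrangement change by at most $1/4$.
\end{observation}
\begin{proof}
The distance $d(p,q)$ grows by $d(p,q)(l_p+l_q)/(8nL^2)$, which lies in $(0,1/(8n)]$. Distances were integers, so strict inequalities survive. If $d(p,q)=d(p,r)$ with $q\ne r$, the two increments differ because $l_q\ne l_r$. Each valuation changes by at most $1/(8n)$, and each objective involves at most $2n$ valuations.
\end{proof}

\section{Exchange stability (STA)}
\label{sec:sta}
We begin by describing blocking pairs under W-utility. For a non-empty set $A$ of agents, $\min A$ and $\max A$ denote its smallest and largest positions.

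\begin{lemma}
\label{lem:block}
Let $p,q$ be a blocking pair under W-utility, with $l_p\le l_q$. Then $l_p<l_q$, the sets $A_p$ and $A_q$ are non-empty, $\min A_q<\min A_p$, and $\max A_q<\max A_p$.
\end{lemma}
\begin{proof}
Neither seat is isolated, because utility $0$ is never an improvement. A possible edge between $p$ and $q$ survives the swap. Hence some $a\in A_p$ is strictly farther from $p$ than every agent of $A_q$, and some $b\in A_q$ is strictly farther from $q$ than every agent of $A_p$.

In particular, $p$ is strictly closer to $b$ than to $a$, while $q$ is strictly closer to $a$ than to $b$. As $l_p\le l_q$, this gives $l_b<l_a$ and $l_p<(l_a+l_b)/2<l_q$. Thus $a$ lies to the right of $p$, and every agent of $A_q$, being closer to $p$, lies strictly to the left of $a$. So $\max A_q<l_a\le\max A_p$. In the same way, $\min A_q\le l_b<\min A_p$.
\end{proof}

This suggests the following algorithm. Run breadth-first search on $G$, one component at a time and from arbitrary roots, and let $v_1,\dots,v_n$ be the vertices in order of discovery. Number the agents $1,\dots,n$ by non-decreasing position, and seat agent $i$ at $v_i$.

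\begin{theorem}
\label{thm:bfs}
Under W-utility and $1$-dimensional preferences, this arrangement is exchange-stable for every seat graph $G$. Once the agents are sorted, it is found in $O(n+|E(G)|)$ time.
\end{theorem}
\begin{proof}
Suppose that agents $i<j$ block. By Lemma~\ref{lem:block}, $A_i\neq\emptyset$ and some $h\in A_j$ has a smaller number than every agent of $A_i$.

If $v_i$ is not a root, let $v_g$ be its parent in the search. Then $g<i<j$, so $g\in A_i$ and $h<g$. Vertices are scanned in order of discovery, so $v_h$ is scanned before $v_g$. Hence $v_j$ is discovered before $v_i$, which contradicts $i<j$.

If $v_i$ is a root, then $v_j$ and $v_h$ lie in its component or in a later one. As $h\ne i$, we get $i<h<a$ for every $a\in A_i$. The neighbours of a root are numbered immediately after it, so $v_h$ is one of them. Since $h\ne j$, we have $h\in A_i$, which contradicts the choice of $h$.
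\end{proof}

Under all three utility types, a stable arrangement can also be reached by swapping blocking pairs until none is left \cite{massand,rodriguez}. In two cases, equal spacing is enough to make this process fast.

\begin{proposition}
\label{prop:fast}
Let the agents be at positions $1,\dots,n$. Every sequence of swaps of blocking pairs has length at most $n|E(G)|$ under S-utility, and at most $n^3$ under W-utility if $G$ is a cycle graph.
\end{proposition}
\begin{proof}
Call the distance between two neighbours the length of their edge. Under S-utility each swap raises the total utility \cite{massand}, so it lowers the sum of the lengths, an integer between $0$ and $n|E(G)|$.

Under W-utility on a cycle graph, consider the sum of the squared lengths, an integer between $0$ and $n^3$. For a blocking pair with $l_p<l_q$ we have $|A_p|=|A_q|\le2$. The swap changes the sum by
\[
2(l_q-l_p)\Big(\sum_{b\in A_q}l_b-\sum_{a\in A_p}l_a\Big),
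\]
which is negative by Lemma~\ref{lem:block}.
\end{proof}

For B-utility and W-utility there is no polynomial bound at degree three.

\begin{theorem}
\label{thm:exp}
Let the utility type be B or W. For every $k\ge1$ there is an instance with agents at positions $1,\dots,n$, where $n=98k+15$, and a seat graph of maximum degree three, in which some sequence of swaps of blocking pairs has length at least $2^k$.
\end{theorem}
\begin{proof}
A \emph{switch} $Q$ consists of two non-adjacent seats $Q^0,Q^1$ and of two agents who occupy them, a \emph{left} agent and a \emph{right} agent. It is in \emph{state} $b$ if its left agent sits at $Q^b$. For $1\le i\le k$, level $i$ has seven switches $X_i,Y_i,Z_i,Z'_i,L_i,J_i,R_i$. Level $k+1$ has the single switch $X_{k+1}$. In total there are $K=7k+1$ switches.

We call $X_i$ the parent of $Y_i$, $Y_i$ the parent of $Z_i$ and $Z'_i$, $Z_i$ the parent of $L_i$ and $R_i$, and $Z'_i$ the parent of $J_i$. For $b\in\{0,1\}$, we join seat $b$ of each of these children to seat $b$ of its parent. We also add the edges
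\[
L_i^0X_{i+1}^0,\qquad R_i^1X_{i+1}^1,\qquad J_i^0X_{i+1}^1,\qquad J_i^1X_{i+1}^0 .
\]
The maximum degree is three, and no seat is adjacent to both seats of a switch. Give the sign $\varepsilon(Q)=1$ to all switches of types $X,Z,Z'$, and $\varepsilon(Q)=-1$ to the others. Every edge joins switches of opposite signs.

Number the switches from $1$ to $K$, level by level, in two ways. Within a level, the numbering $\lambda$ uses the order $X,Y,Z,Z',L,J,R$, and the numbering $\rho$ uses the order $X,Y,Z,Z',R,J,L$. The agents of $Q$ have the following positions.
\[
\begin{array}{c|cc}
 & \text{left agent} & \text{right agent}\\ \hline
\text{W-utility} & -(2K+1)+\lambda(Q) & 2K+1-\rho(Q)\\
\text{B-utility} & -5K+\varepsilon(Q)(K+\lambda(Q)) & 5K+\varepsilon(Q)(K+\rho(Q))
\end{array}
\]
In each case these are distinct integers in $[-7K,7K]$. We put a further agent at every unused integer of this interval and seat these agents on a separate path. This gives $14K+1=98k+15$ agents, whose positions can be shifted to $1,\dots,n$.

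\begin{claim}
\label{cl:flip}
Let $N$ be the set of agents seated next to a seat of $Q$. Suppose that $N$ contains both left and right agents. Let $\alpha$ be its left agent whose switch has the smallest $\lambda$, and $\beta$ its right agent whose switch has the smallest $\rho$. If $\alpha$ is next to $Q^b$, $\beta$ is next to $Q^{1-b}$, and $Q$ is in state $1-b$, then the two agents of $Q$ block.
\end{claim}
\begin{proof}\renewcommand{\qedsymbol}{\ensuremath{\blacksquare}}
Under W-utility, agents on the same side are less than $K$ apart, and agents on opposite sides are more than $2K$ apart. So $\alpha$ is the unique member of $N$ farthest from the right agent of $Q$, and the swap takes her away from $\alpha$. Likewise, it takes the left agent away from $\beta$, the unique member of $N$ farthest from her.

Under B-utility, the left agent of $Q$ is at distance $2K+\lambda(Q)+\lambda(Q')\le4K$ from the left agent of an adjacent switch $Q'$, and at distance at least $6K$ from every right agent. So $\alpha$ is the unique member of $N$ nearest to her, and the swap brings her next to $\alpha$. Likewise, it brings the right agent next to $\beta$.
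\end{proof}

By Claim~\ref{cl:flip}, each of the following changes of state is a swap of a blocking pair.
\begin{enumerate}
\item[(i)] A child takes the state of its parent. Here $\alpha$ and $\beta$ are the agents of the parent.
\item[(ii)] If $L_i$ and $R_i$ are in state $0$, then $X_{i+1}$ takes state $0$. Here $\alpha$ is the left agent of $L_i$ and $\beta$ is the right agent of $R_i$.
\item[(iii)] If $L_i$ and $R_i$ are in state $1$, then $X_{i+1}$ takes the state opposite to that of $J_i$. Now the left agent of $L_i$ and the right agent of $R_i$ are not in $N$, so $\alpha$ and $\beta$ are the agents of $J_i$.
\end{enumerate}

We define a recursive procedure $\mathrm{Update}(i)$. When it starts, the other switches of level $i$ disagree with $X_i$, and all later levels are in state $0$. When it ends, all of level $i$ agrees with $X_i$, and all later levels are again in state $0$. $\mathrm{Update}(k+1)$ does nothing. For $i\le k$ there are two cases.

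If $X_i$ is in state $1$, set $Y_i,Z_i,L_i,R_i$ to $1$ by (i), set $X_{i+1}$ to $1$ by (iii), and call $\mathrm{Update}(i+1)$. Then set $Z'_i,J_i$ to $1$ by (i), set $X_{i+1}$ to $0$ by (iii), and call $\mathrm{Update}(i+1)$ again.

If $X_i$ is in state $0$, set $Y_i,Z'_i,J_i$ to $0$ by (i), set $X_{i+1}$ to $1$ by (iii), and call $\mathrm{Update}(i+1)$. Then set $Z_i,L_i,R_i$ to $0$ by (i), set $X_{i+1}$ to $0$ by (ii), and call $\mathrm{Update}(i+1)$ again.

By induction, the stated conditions hold at the start and at the end of each call. Begin with $X_1$ in state $1$ and all other switches in state $0$. Then $\mathrm{Update}(1)$ changes the state of $X_{k+1}$ exactly $2^k$ times.
\end{proof}

\section{Envy-freeness (EFA)}
\label{sec:efa}
We first consider W-utility. All of our envy-free arrangements have the following form. Number agents with unique positions from left to right, and cut them into \emph{runs} $s,s+1,\dots,t$ of at least five agents. The \emph{$1$-layout} seats each run on a path in this order. The \emph{$2$-layout} seats each run on a cycle, with the neighbouring pairs $\{s,s+1\}$, $\{t-1,t\}$, and $\{i,i+2\}$ for $s\le i\le t-2$. In both layouts, every agent other than $s$ and $t$ has one neighbour to her left on the line and one to her right.

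\begin{lemma}
\label{lem:layout}
For $r\in\{1,2\}$, the $r$-layout is envy-free under W-utility if the following conditions hold.
\begin{enumerate}
\item[(a)] $d(i,j)\le d(i,h)$ whenever $|i-j|\le r<|i-h|$.
\item[(b)] In every run, the left neighbour is a farthest neighbour for agents $s+1,\dots,s+r+1$, and the right neighbour is a farthest neighbour for agents $t-r-1,\dots,t-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $i$ envies $j$. The current neighbours of $i$ have numbers in $[i-r,i+r]$. Her new neighbours are strictly closer than the farthest of these, so by (a) their numbers lie in the same interval. Hence so do the numbers of all current neighbours of $j$. As $j\ne i$, these neighbours are not $j-r$ and $j+r$. Thus $j$ is among the first $r$ or the last $r$ agents of her run, and by symmetry we assume the former. The possibilities are:
\begin{itemize}
\item $r=1$, $j=s$ has the neighbour $s+1$, and $i\in\{s+1,s+2\}$;
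\item $r=2$, $j=s$ has the neighbours $s+1,s+2$, and $i\in\{s+1,s+2,s+3\}$;
\item $r=2$, $j=s+1$ has the neighbours $s,s+3$, and $i=s+2$.
\end{itemize}
In each case the left neighbour of $i$ is either $j$ or a neighbour of $j$, so she is still a neighbour of $i$ after the swap. By (b), the cost of $i$ does not decrease, a contradiction.
\end{proof}

We can now decide (C2) for every cycle.

\begin{theorem}
\label{thm:cycles}
Let $G$ be a single cycle with $n\ge3$ vertices. There are unique positions for which $G$ has an envy-free arrangement under W-utility if and only if $n\notin\{4,6\}$.
\end{theorem}
\begin{proof}
For $n=3$ every arrangement is envy-free. For $n=5$ and $n\ge7$, take the positions
\[
0,\ 2,\ 3,\ \dots,\ n-1,\ n+1
\]
and the $2$-layout with one run. Agents whose numbers differ by at most two are at distance at most $3$, and all other pairs are at distance at least $3$. This gives (a). The agents at $2,3,4$ have their left neighbours at distances $2,3,2$. Their right neighbours are at distances $2,3,2$ if $n=5$, and $2,2,2$ if $n\ge7$. The positions are symmetric, so (b) holds and Lemma~\ref{lem:layout} applies.

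Now suppose that an envy-free arrangement exists for $n\in\{4,6\}$, and identify agents with their positions. Let $x$ be the leftmost agent, let $a<b$ be her neighbours, and let $a'$ be the other neighbour of $a$. Swapping $x$ and $a$ gives $x$ the neighbours $a$ and $a'$, so $a'>b$. It gives $a$ the neighbours $x$ and $b$, so $a'-a\le\max(a-x,b-a)$. As $a'-a>b-a$, we obtain
\begin{equation}
\label{eq:end}
a'-a\le a-x<b-x .
\end{equation}
If $n=4$, then $a'$ is the rightmost agent, and the mirror image of \eqref{eq:end} gives $b-x<a'-a$, a contradiction.

If $n=6$, write the cycle as $x,a,a',y,b',b$. The cost of $b$ is at least $b-x$, and by \eqref{eq:end} both $a$ and $a'$ are at distance less than $b-x$ from $b$. Swapping with $a'$ would give $b$ the neighbours $a,y$, and swapping with $y$ would give her $a',b'$. Hence $y$ and $b'$ are at distance at least $b-x$ from $b$. They lie to the right of $x$, so $y,b'\ge2b-x>a'$.

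Therefore, if the positions are $x_1<\dots<x_6$, we have $(x,a,b,a')=(x_1,x_2,x_3,x_4)$. In particular $x_1$ and $x_3$ are neighbours, and by symmetry so are $x_6$ and $x_4$. Swapping with $x_1$ would give $x_4$ the cost $x_4-x_2$. Using \eqref{eq:end}, we get $x_6-x_4\le x_4-x_2<x_3-x_1$. The mirror image of this inequality is $x_3-x_1<x_6-x_4$, a contradiction.
\end{proof}

For the hardness proof we need to stop components from joining distant groups of agents. We say that the agents form \emph{clusters} if they are split into groups of consecutive agents so that every distance within a group is smaller than every distance between groups.

\begin{lemma}
\label{lem:cluster}
Let the agents have unique positions and form clusters of at least three agents each, and let every seat have degree one or two. In an envy-free arrangement under W-utility, neighbours always belong to the same cluster.
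\end{lemma}
\begin{proof}
Call an agent \emph{exposed} if she has a neighbour in another cluster. Suppose that some agent is exposed, and let $Q$ be the leftmost cluster containing one. All outside neighbours of $Q$ lie to its right. The cost of an exposed $p\in Q$ is therefore her distance to her rightmost neighbour $b(p)$.

If $p,q\in Q$ are exposed and $b(q)$ lies to the left of $b(p)$, then $p$ envies $q$. So all exposed agents of $Q$ have a common neighbour, and there are at most two of them. Some agent of $Q$ is then not exposed, and every exposed agent of $Q$ envies her, a contradiction.
\end{proof}

The positions in Theorem~\ref{thm:cycles} have special gaps at both ends, which a reduction cannot place in advance. We replace them by a periodic pattern in which a run may either end or continue after each period.

\begin{theorem}
\label{thm:efw}
Under W-utility and strict $1$-dimensional preferences, it is NP-complete to decide whether an envy-free arrangement exists, both on path graphs and on cycle graphs.
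\end{theorem}
\begin{proof}
Envy-freeness can be checked pair by pair, so the problem is in NP. Take an instance $s_1,\dots,s_{3m},T$ of \textsc{$3$-Partition}. The seat graph has a path, or a cycle, with $8s_i$ vertices for each $i$, so $n=8mT$. Let $M=200nT$. We place agents at $cM+50j+o$ for all $0\le c<m$, $0\le j<T$ and $o\in O$, where
\[
O=\{0,8,15,20,25,30,37,45\}\ \text{ for paths},\qquad O=\{0,12,16,23,26,33,37,49\}\ \text{ for cycles}.
\]
The eight agents with the same $c$ and $j$ form a \emph{block}. The $8T$ agents with the same $c$ form a cluster of diameter less than $50T$.

We check that, within one cluster, conditions (a) and (b) of Lemma~\ref{lem:layout} hold with strict inequalities whenever the runs are unions of blocks. For paths, take $r=1$. The gaps repeat the pattern $8,7,5,5,5,7,8,5$. Any gap is smaller than the sum of any two gaps, which gives (a), and $8>7>5$ gives (b) at both ends.

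For cycles, take $r=2$. The set $O+50\mathbb{Z}$ is symmetric under $x\mapsto49-x$, so it is enough to examine four of its points.
\[
\begin{array}{l|cccc}
\text{point} & 0&12&16&23\\ \hline
\text{largest distance to a point at most two places away} &16&13&16&11\\
\text{smallest distance to a point at least three places away} &17&14&17&14\\ \hline
\text{distance to the left neighbour, if a run starts at }0 & &12&16&11\\
\text{distance to the right neighbour, if a run starts at }0 & &11&10&10
\end{array}
\]
The first two rows give (a), and the last two give (b).

Suppose that the numbers can be split into groups of sum $T$. Give each group a cluster, cut the cluster into runs with $s_i$ blocks for each $s_i$ in the group, and use the $r$-layout. By Lemma~\ref{lem:layout} there is no envy within a cluster. A swap between clusters raises the cost of both agents, so the arrangement is envy-free.

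Conversely, in an envy-free arrangement each component is filled from one cluster, by Lemma~\ref{lem:cluster}. The components filled from a given cluster have $8T$ vertices in total, which splits the numbers into groups of sum $T$.

We have only used strict inequalities between distances, so the proof remains valid after preferences are made strict by Observation~\ref{obs:strict}.
\end{proof}

With one cluster and one run, this construction gives counterexamples to (C2) with strict preferences for every $n$ divisible by $8$. They survive all sufficiently small changes of the positions.

We turn to S-utility. The following theorem contains the impossibility result for cycles \cite[Theorem 8]{rodriguez} as the case $k=2$. Its condition on the graph holds for every triangle-free regular graph of degree at least two, and its condition on the positions holds outside a finite union of hyperplanes.

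\begin{theorem}
\label{thm:regular}
Let $k\ge2$, and let $G$ have a $k$-regular component $H$ in which no two vertices have the same closed neighbourhood. Suppose that no two different sets of $k-1$ agents have the same sum of positions. Then there is no envy-free arrangement under S-utility.
\end{theorem}
\begin{proof}
As $n>k$, the condition on sums implies that positions are unique. Suppose that an arrangement is envy-free, and consider only the agents seated in $H$. Let $q$ be the leftmost of them who has a neighbour to her left, and let $p$ be the agent immediately before $q$. Then $|A_p|=|A_q|$, and all of $A_p$ lies to the right of $q$. Since neither $p$ nor $q$ envies the other,
\begin{equation}
\label{eq:two}
\sum_{a\in A_p}d(p,a)\le\sum_{b\in A_q}d(p,b),\qquad
\sum_{b\in A_q}d(q,b)\le\sum_{a\in A_p}d(q,a).
\end{equation}
Adding the two inequalities gives
\[
|A_p|\,d(p,q)\le\sum_{b\in A_q}\big(d(p,b)-d(q,b)\big).
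\]
A term on the right is $d(p,q)$ if $b$ lies to the right of $q$, and $-d(p,q)$ otherwise. So all of $A_q$ lies to the right of $q$, and both inequalities in \eqref{eq:two} are equalities.

The left neighbour of $q$ must then be $p$, and so $|A_p|=|A_q|=k-1$. Equality in \eqref{eq:two} says that $A_p$ and $A_q$ have the same sum of positions. Hence $A_p=A_q$, and the seats of $p$ and $q$ have the same closed neighbourhood, a contradiction.
\end{proof}

Already for $k=3$, the condition on sums cannot be replaced by unique positions, or even by strict preferences.

\begin{proposition}
\label{prop:kdd}
Let $k$ be odd, and let the positions $l_1<\dots<l_{2k}$ satisfy $l_2-l_1=l_4-l_3=\dots=l_{2k}-l_{2k-1}$. Then $K_{k,k}$ has an envy-free arrangement under S-utility. In particular, this holds for $K_{3,3}$ and the strict preferences given by the positions $0,1,3,4,9,10$.
\end{proposition}
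\begin{proof}
Let $w=l_2-l_1$, and call agents $2j-1$ and $2j$ the $j$-th pair. Let $X$ contain the left agent of each odd pair and the right agent of each even pair, and let $Y$ contain the other agents. Seat $X$ and $Y$ on the two sides of $K_{k,k}$, and define
\[
\varphi(z)=\sum_{q\in Y}|z-l_q|-\sum_{p\in X}|z-l_p| .
\]
To the left of all agents, $\varphi=w-w+\dots+w=w$, because $k$ is odd. The slope of $\varphi$ is $-2$ inside odd pairs, $2$ inside even pairs, and $0$ elsewhere. Hence $\varphi=w$ at every agent of $X$, and $\varphi=-w$ at every agent of $Y$. The bound on the slope also shows that $d(p,q)\ge w$ for all $p\in X$ and $q\in Y$.

Swapping such $p$ and $q$ changes the cost of $p$ by $d(p,q)-\varphi(l_p)\ge0$, and that of $q$ by $d(p,q)+\varphi(l_q)\ge0$. A swap within one side changes nothing.
\end{proof}

Equalities between sums of positions also make the general problem hard.

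\begin{theorem}
\label{thm:efs}
Under S-utility and $1$-dimensional preferences with unique positions, it is NP-complete to decide whether a connected seat graph has an envy-free arrangement.
\end{theorem}
\begin{proof}
Membership in NP is as before. Take an instance $s_1,\dots,s_{3m}$ of \textsc{Distinct $3$-Partition}, where we may assume that $m\ge7$. Let $n=5m$, $K=\max(2m,s_1,\dots,s_{3m})$ and $M=2n(2K+1)$. There are $2m$ \emph{left} agents at $-1,\dots,-2m$, and $3m$ \emph{right} agents at $M+s_1,\dots,M+s_{3m}$. The seat graph has a clique $U$, split into pairs $U_1,\dots,U_m$, and a clique $V$, split into triples $V_1,\dots,V_m$. For each $i$ we add all edges between $U_i$ and $V_i$.

A valuation within one side differs from $C$ by at most $K$, and a valuation across the sides is at most $2K+1$. So the utility of an agent with $j$ neighbours from her own side is within $M/2$ of $jC$. Since $C>M$, she strictly prefers any seat that gives her more neighbours from her own side.

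Given $m$ triples of equal sum, seat the right agents of the $i$-th triple in $V_i$, and the agents at $-i$ and $-(2m+1-i)$ in $U_i$. All pairs have the same sum of positions, and so do all triples. Hence a swap within $U$ or within $V$ leaves the utilities of the two agents unchanged. A swap between $U$ and $V$ leaves each of them with at most three neighbours from her own side, instead of at least $2m-1$. So the arrangement is envy-free.

Conversely, take an envy-free arrangement. If an agent's clique contains $j$ agents of her side, she has at most $j+2$ neighbours from her side. If the other clique contains $j'$ such agents, a swap gives her at least $j'-1$. Thus $j'\le j+3$.

Let $U$ contain $a$ left agents and $2m-a$ right agents, so that $V$ contains $2m-a$ left agents and $m+a$ right agents. The inequality for a right agent in $V$ gives $2m-a\le m+a+3$, so $a>0$. For a left agent in $U$ it then gives $2m-a\le a+3$, so $a\ge m-3/2$. If there were a right agent in $U$, it would give $m+a\le2m-a+3$, so $a\le(m+3)/2$. This is impossible for $m\ge7$.

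Hence the left agents fill $U$. An agent in $U_i$ envies one in $U_j$ whenever the positions in $V_j$ have a smaller sum than those in $V_i$. So all $m$ triples have the same sum.
\end{proof}

\section{Maximum (MWA) and maximin (MUA) assignments}
\label{sec:opt}
Most cases of (C3) fail because components of different sizes have to be packed into clusters. This is the argument that Hosseini et al.\ \cite{hosseini} use for total edge length, and we can run it on the instance that we have already built.

\begin{proposition}
\label{prop:opt}
With strict $1$-dimensional preferences, MWA and MUA under W-utility are NP-hard on path graphs and on cycle graphs, and MUA under S-utility is NP-hard on cycle graphs.
\end{proposition}
\begin{proof}
Use the instance from Theorem~\ref{thm:efw}. In each of the listed cases, utility is a fixed constant minus cost. So MWA minimises the total cost, and MUA minimises the largest cost.

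If the \textsc{$3$-Partition} instance has a solution, every component can be filled from one cluster. Then every cost is below $100T$, and the total is below $100nT$. Otherwise, every arrangement has neighbours from different clusters, and some cost is at least $M-50T>100nT$. Either optimum therefore decides the instance. The objectives are integers, so this remains true after applying Observation~\ref{obs:strict}.
\end{proof}

This argument does not cover MUA under S-utility on path graphs, because an agent inside a path has two neighbours and can afford a long edge. That case is hard for a different reason, which needs neither large nor unequal components.

\begin{theorem}
\label{thm:p5}
Under S-utility and strict $1$-dimensional preferences, MUA is NP-hard even if every component of the seat graph is a path with exactly five vertices.
\end{theorem}
\begin{proof}
Take an instance of \textsc{Numerical $3$-Dimensional Matching} with lists $(a_i),(b_i),(c_i)$ and bound $T$. We may assume that all numbers are smaller than $T$. Let $s_1,\dots,s_{2m}$ be the numbers $a_1,\dots,a_m,b_1+2T,\dots,b_m+2T$. The instance has a solution if and only if $\{1,\dots,2m\}$ can be split into pairs $\{j,h\}$, one for each $i$, with
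\begin{equation}
\label{eq:match}
c_i+s_j+s_h\le3T .
\end{equation}
Indeed, the left sides add up to $3mT$, which forces equality throughout. Equality in turn requires one of $s_j,s_h$ to come from each of the first two lists.

Let $R=20m$, $M=10RT$ and $\Theta=2M+6RT+R$. The seat graph consists of $m+1$ paths with five vertices. There are three kinds of agents:
\begin{itemize}
\item for $1\le i\le m$, a \emph{single} at $y_i=-Rc_i-2i$;
\item for $1\le j\le2m$, a \emph{couple} of two agents, at $z_j=M+2Rs_j+3j$ and $z_j+1$;
\item five \emph{extra} agents at consecutive integers, the last of which is $\min_i y_i+\Theta-2$.
\end{itemize}
Singles lie in $(-RT,0)$, couples lie in $(M,M+6RT)$, and extra agents lie beyond $2M$. All positions are distinct. Two agents at distance $1$ either form a couple or are both extra. The extra agents ensure that $D=\Theta-2$, and so $C=\Theta-1$.

We ask whether every agent can have utility at least $C-1$. For an agent at the end of a path, this means that her neighbour is at distance $1$. For any other agent, it means that her cost is at most $C+1=\Theta$. If single $i$ sits between members of couples $j$ and $h$, her cost is
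\[
2M+2R(c_i+s_j+s_h)+e,\qquad\text{where }0<e\le16m+2<R .
\]
This is at most $\Theta$ if and only if \eqref{eq:match} holds.

Given pairs that satisfy \eqref{eq:match}, seat the agents at $z_j+1,\ z_j,\ y_i,\ z_h,\ z_h+1$ on one path for each $i$, and seat the extra agents in order on the last path. Every end agent has utility $C-1$, her neighbour has more, and every middle agent has cost at most $\Theta$.

Conversely, suppose that every utility is at least $C-1$. On each path, the first two agents are at distance $1$, and so are the last two. Thus the singles occupy the middle seats of $m$ different paths. No single is next to an extra agent, because her cost would then exceed $2M+M>\Theta$. So each single shares her path with two whole couples. These $m$ paths use all $2m$ couples and satisfy \eqref{eq:match}.

Finally, we shift the positions to be non-negative and apply Observation~\ref{obs:strict}. Utilities were integers, so the optimum still decides the instance.
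\end{proof}

The proof needs a seat that is neither an end nor next to an end. Shorter paths have no such seat, and the problem becomes easy.

\begin{proposition}
\label{prop:p4}
Under S-utility and $1$-dimensional preferences, MUA can be solved in polynomial time if every component of the seat graph is a path with at most four vertices.
\end{proposition}
\begin{proof}
If there is an isolated vertex, the minimum utility is $0$ in every arrangement. Otherwise, every agent who is not at an end is next to an end agent, and has a higher utility than that agent. So we must minimise the largest distance $\delta$ between an end agent and her neighbour. We test each of the $O(n^2)$ distances as a bound $\delta$.

Let $n_i$ be the number of paths with $i$ vertices. Cut the sorted list of agents into pieces at every gap larger than $\delta$. If the bound can be met, the agents split into $n_3$ triples and $n_2+2n_4$ pairs, each inside one piece, where a path with four vertices counts as two pairs. The converse also holds, because within each piece we may choose the pairs and triples to consist of consecutive agents.

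A piece with $g$ agents can be split into pairs and exactly $t$ triples if and only if $0\le3t\le g$ and $t\equiv g\pmod2$. Dynamic programming over the pieces decides whether such values of $t$ can add up to $n_3$, and finds them if so.
\end{proof}

\section{Conclusion}
\label{sec:conc}
Placing the agents on a line makes exchange stability under W-utility easy on every seat graph. It does not make every swap sequence short under B-utility or W-utility, and it leaves the optimisation problems hard on path graphs and cycle graphs. For envy-freeness, the obstruction on cycles under S-utility disappears under W-utility for all but two lengths, and at degree three it needs more than unique positions.

Several questions remain. Theorem~\ref{thm:exp} relies on a bad choice of blocking pairs, and we do not know whether some $1$-dimensional instance has an arrangement from which every route to stability is exponentially long. Theorem~\ref{thm:efs} uses large cliques, and its analogue for graphs of maximum degree three is open. Finally, it would be interesting to know whether, for generic positions, Theorem~\ref{thm:regular} holds for every regular component that is not a clique.

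\end{document}
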